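\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\bv}[1]{\Vert #1\Vert_{\mathrm{BV}}}
\newcommand{\wh}{\widehat}
\allowdisplaybreaks

\title{\textbf{A Short Proof of the Validity of Uniform Confidence Bands for the Density of Individual Treatment Effects}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a nonseparable triangular model whose treatment and instrument are binary, \citet{MMY} prove that a jackknife multiplier bootstrap band for the density of the individual treatment effect has a polynomially small coverage error. Their argument rests on maximal inequalities and coupling theorems for $U$-processes. This paper gives a short proof that uses no $U$-process theory. Once the sample is encoded by uniform random variables, the first stage, the standard error and the estimated influence function are all controlled deterministically by the increments of one uniform empirical process. The statistic and its bootstrap version are then compared with the same functional of a Brownian motion. The proof allows data-dependent bandwidths, admits a wider range of bandwidth rates, and gives a sharper bound on the coverage error.
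\end{abstract}

\section{Introduction}

When people respond differently to a treatment, the distribution of the individual treatment effect (ITE) carries information that averages miss. \citet{VX} identify this distribution in a triangular model with rank invariance. \citet[FVX, hereafter]{FVX} estimate each person's ITE and apply a kernel density estimator to the estimates. \citet[MMY, hereafter]{MMY} show that the first step adds to the asymptotic variance, and they construct a uniform confidence band (UCB) that accounts for it. Their main result, Theorem 4, states that this jackknife multiplier bootstrap (JMB) band has coverage $1-\alpha+O(n^{-\varrho})$ for some $\varrho>0$.

The proof in MMY, which is the only one we know of, represents the effect of the first step by a $U$-process of order two and estimates the variance by one of order three. It verifies entropy conditions for several function classes and applies the Gaussian and bootstrap coupling theorems of \citet{CK}. Eight supporting lemmas are proved in a separate supplement.

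Our contribution is a complete proof in a few pages, based on three observations. First, the data have only one continuous coordinate, the outcome disturbance. A bound on one empirical distribution function therefore controls the sample averages of all functions of bounded variation at once, \emph{including functions that depend on the data}. This disposes of the double and triple sums. Second, bounds by absolute values already show that the estimated influence function is close to the true one at every observation. That single estimate serves both the standard error and the bootstrap. Third, Gaussian multipliers are exactly the increments of a Brownian motion, so the bootstrap needs no approximation theorem.

No result of MMY or FVX is used. We quote three general facts, stated in Appendix \ref{app:tools}: the Brownian approximation of the uniform empirical process, the maximal inequality for Gaussian processes, and Gaussian anti-concentration. As a by-product, the bandwidth exponent may lie in $(1/5,1/3)$ instead of $(1/5,1/4)$, and a Lipschitz condition on third derivatives can be dropped.

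Several ingredients come from earlier work. The influence function, its expression in terms of the disturbance, the orthogonality of its two parts, and the treatment of random bandwidths by uniformity are taken from MMY. The closest later work is \citet{MMY25}, on the distribution function of the ITE. That paper writes the first-stage error as a multiple of one empirical process, as we do, and also avoids $U$-processes. It proves weak convergence with $o_p$ remainders, relies on the Bahadur representation in MMY, and does not treat the density band. Our first-stage argument follows \citet{Bah}. The passage from intervals to functions of bounded variation is Koksma's inequality \citep[see][]{KN}. Combining it with a Brownian approximation to obtain density bands goes back to \citet{BR}, and \citet{Fra} uses total variation to carry a Bahadur remainder through a kernel. Multiplier processes are studied as time-changed partial sums by \citet{Hor}, among others. The concluding anti-concentration argument is that of \citet{CCK}.

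Section \ref{sec:model} recalls the model and the estimator. Section \ref{sec:asy} gives the assumptions and a linearization. Section \ref{sec:inf} defines the band and states the main result, Theorem \ref{thm:main}. All proofs are in the appendices.

\section{Model and the FVX estimator}\label{sec:model}

The outcome $Y$ and the treatment $D$ satisfy
\[
Y=g(D,X,\epsilon),\qquad D=\ind(\eta\le s(Z,X)),
\]
where $Z\in\{0,1\}$ is an instrument, $X$ takes finitely many values, and $\epsilon,\eta$ are unobserved scalars. We fix a value $x$ of $X$ and drop it from the notation. Observations with $X=x$ are said to be \emph{in the cell}. Put $g_d:=g(d,x,\cdot)$, $d':=1-d$ and $\tau:=g_1-g_0$. In the cell, the ITE is $\varDelta=\tau(\epsilon)$. Conditionally on $X=x$, let $f$ be the density of $\varDelta$, let $F$ be the distribution function of $\epsilon$, and let $\mathcal Y_d$ be the support of $g_d(\epsilon)$.

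Write $\PP$ for the expectation over one observation and $\Pn$ for the sample average. Let
\[
\chi:=\ind(X=x),\quad p:=\PP\chi,\quad p_z:=\PP[\chi\ind(Z=z)],\quad
\pi:=\chi\Big(\frac{1-Z}{p_0}-\frac{Z}{p_1}\Big),\quad
c_\pi:=\frac1p\Big(\frac1{p_0}+\frac1{p_1}\Big),
\]
and let $\wh p,\wh p_z,\wh\pi,\wh c_\pi$ be their sample analogues. The counterfactual mapping $g_d\circ g_{d'}^{-1}$ is estimated at $y$ by any minimizer $\wh\phi_d(y)$ over $t\in\mathcal Y_d$ of
\begin{equation}\label{eq:Q}
(-1)^d\,\Pn\big[\wh\pi\{\ind(D=d)|Y-t|-\ind(D=d')\,\mathrm{sgn}(Y-y)\,t\}\big],
\end{equation}
where $\mathrm{sgn}(u):=2\cdot\ind(u>0)-1$. Let $\wh\phi_d^{(-i)}$ be the same estimator computed without observation $i$. For $i$ in the cell, the pseudo ITE is
\[
\wh\varDelta_i:=D_i\{Y_i-\wh\phi_0^{(-i)}(Y_i)\}+(1-D_i)\{\wh\phi_1^{(-i)}(Y_i)-Y_i\}.
\]
Given a kernel $K$ and a bandwidth $b$, define the FVX estimator $\wh f$ by
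\[
k_{v,b}(t):=\frac1{\sqrt b}K\Big(\frac{t-v}{b}\Big),\qquad
\wh a_i:=\chi_i\,k_{v,b}(\wh\varDelta_i),\qquad
\wh f(v;b):=\frac{\Pn\wh a}{\wh p\sqrt b}.
\]
We often omit the index $(v,b)$.

\section{Asymptotic properties of the FVX estimator}\label{sec:asy}

\subsection{Assumptions}

Let $I$ be a compact subset of the interior of the support of $f$. The conditions below are the parts of Assumptions 1--5 of MMY that we need, with two conventions made explicit (Remark \ref{rem:conv}).

\begin{assumption}[DGP]\label{as:dgp}
(a) The observations are i.i.d., $p_0,p_1>0$, and $Z$ is independent of $(\epsilon,\eta)$ given $X$.
(b) Given $X$, the pair $(\epsilon,\eta)$ has a bounded density and compact support, and $g$ is continuous and strictly increasing in $\epsilon$.
(c) The compliers, defined by $s(0,x)<\eta\le s(1,x)$, have positive probability in the cell.
(d) Each $\mathcal Y_d$ is a known compact interval, on which the density of $g_d(\epsilon)$ among these compliers is bounded away from zero.
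\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
(a) The functions $g_0,g_1$ and the distribution function of $(\epsilon,\eta)$ given $X=x$ are of class $C^3$.
(b) The support of $F$ splits into finitely many intervals on which $\tau$ is strictly monotone, and these intervals have the same image.
(c) None of $\tau',g_0',g_1'$ vanishes on $\tau^{-1}(I)$.
\end{assumption}

The standard error uses a second kernel $K_\zeta$ and a second bandwidth.

\begin{assumption}[Kernels]\label{as:kernel}
$K$ and $K_\zeta$ vanish outside $[-1,1]$, integrate to one, and have first moment zero. $K$ is $C^2$ on $\mathbb R$, and $K_\zeta$ has bounded variation.
\end{assumption}

\begin{assumption}[Bandwidths]\label{as:bw}
The data-dependent bandwidths $\wh h,\wh h_\zeta$ satisfy
\[
\Pr\big[|\wh h/h-1|>\varepsilon_n\big]\le\delta_n,\qquad
\Pr\big[|\wh h_\zeta/h_\zeta-1|>\varepsilon_n^\zeta\big]\le\delta_n^\zeta,
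\]
where $\varepsilon_n,\varepsilon_n^\zeta,\delta_n,\delta_n^\zeta\to0$, $h\propto n^{-\lambda}$ with $1/5<\lambda<1/3$, and $h_\zeta\propto n^{-\lambda_\zeta}$ with $\lambda/4<\lambda_\zeta<1-\lambda$.
\end{assumption}

These ranges contain those of MMY, which are $1/5<\lambda<1/4$ and $1/8<\lambda_\zeta<1/2$.

\begin{rem}\label{rem:conv}
Assumption \ref{as:smooth}(c) is not listed in MMY, but it is how strict monotonicity is used there. They differentiate the inverse branches of $\tau$ in their Lemma 1, divide by $\tau'$ in their Theorem 2, and infer smoothness of the complier densities from that of $g_d$. Without this reading the theorem is false. For example, if $g_0(e)=e$, $g_1(e)=e+e^3$ and $\epsilon$ is uniform on $[-1,1]$, then $f(v)=|v|^{-2/3}/6$, which no bounded band covers near zero. Likewise, MMY describe $K_\zeta$ only as a second-order kernel, and Assumption \ref{as:kernel} spells out the usual conditions.
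\end{rem}

We record some immediate consequences. Let
\[
H_d(t):=\Pr[g_d(\epsilon)\le t,\ s(0,x)<\eta\le s(1,x)\mid X=x],\qquad \xi_d:=H_d'.
\]
Then $\xi_d$ is bounded away from zero on $\mathcal Y_d$. The instrument is exogenous and changes the treatment of compliers only, so
\begin{equation}\label{eq:id}
\E[\pi\mid X,\epsilon]=0,\qquad \E[\pi^2\mid X,\epsilon]=c_\pi\chi,\qquad
(-1)^d\,\PP[\pi\ind(D=d,Y\le t)]=H_d(t).
\end{equation}

Let $J$ be the closed neighborhood of $I$ of a small fixed radius, and put $\mathcal E:=\tau^{-1}(J)$. By Assumption \ref{as:smooth}(b,c), $\mathcal E$ is a finite union of compact intervals in the interior of the support of $F$. Their end points are mapped by $\tau$ to the boundary of $J$, and $|\tau'|,g_0',g_1'$ are bounded away from zero near $\mathcal E$. Hence $\xi_d$ is $C^2$ near $g_d(\mathcal E)$. Also $F'\ge(\xi_d\circ g_d)g_d'$, so
$f(t)=\sum_{e:\tau(e)=t}F'(e)/|\tau'(e)|$
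is $C^2$ and bounded away from zero on $J$.

\subsection{Linearization}

All remainders will be expressed through
\[
L:=\log n,\qquad r:=\sqrt{L/n},\qquad \kappa:=\frac{r}{\sqrt{h_\zeta}}+h_\zeta^2,\qquad
\beta:=\frac{r}{h^{3/2}}+\sqrt h+\frac{\kappa}{\sqrt h}.
\]
Under Assumption \ref{as:bw}, $\beta$ and $nh^5$ decay polynomially. Note that $\sqrt{r/h}\le\beta$, because $\sqrt{r/h}$ is the geometric mean of the first two terms of $\beta$.

Let $U:=(\epsilon,D,Z,\chi)$ and $\Theta:=I\times[(1-\varepsilon_n)h,(1+\varepsilon_n)h]$. For $(v,b)\in\Theta$ and $k=k_{v,b}$, define
\begin{gather}
w(U):=\frac{\chi\ind(\epsilon\in\mathcal E)}{\xi_{1-D}(g_{1-D}(\epsilon))},\qquad
a(U):=\chi\,k(\tau(\epsilon)),\qquad \mu(U):=k'(\tau(\epsilon))\,w(U),\notag\\
\varGamma(e):=\E\big[\mu(U)\{\ind(e\le\epsilon)-F(\epsilon)\}\big],\qquad
\psi_{v,b}(U):=a(U)-\PP a+\pi\,\varGamma(\epsilon).\label{eq:psi}
\end{gather}
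The influence function $\psi_{v,b}$ has mean zero by \eqref{eq:id}. Denote its variance by $\sigma_{v,b}^2$.

\begin{thm}\label{thm:lin}
Under Assumptions \ref{as:dgp}--\ref{as:bw}, there is an event $\Omega_n$, determined by the sample and of probability $1-O(n^{-1})$, on which, uniformly over $\Theta$,
\[
\wh p\,\sqrt{nb}\,\{\wh f(v;b)-f(v)\}=\sqrt n\,\Pn\psi_{v,b}+O\big(\beta\sqrt L+\sqrt{nh^5}\big).
\]
\end{thm}

The event $\Omega_n$ is constructed in Lemma \ref{lem:couple}. It only restricts the increments of a uniform empirical process.

\section{Inference}\label{sec:inf}

\subsection{Standard errors}

Estimate $\xi_d$ by
\[
\wh\xi_d(y):=(-1)^d\,\Pn\Big[\wh\pi\,\ind(D=d)\frac1{b_\zeta}K_\zeta\Big(\frac{Y-y}{b_\zeta}\Big)\Big].
\]
For $i,j$ in the cell and $d=1-D_j$, put
\[
A_{ji}:=\ind\big(Y_i\le\wh\phi_d(Y_j),D_i=d\big)+\ind(Y_i\le Y_j,D_i=d'),\qquad
\gamma_{ji}:=k'(\wh\varDelta_j)\,\frac{A_{ji}-\bar A_j}{\wh\xi_d(\wh\phi_d(Y_j))},
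\]
where $\bar A_j$ is the average of $A_{ji}$ over $i$ in the cell. Set $\gamma_{ji}:=0$ if $i$ or $j$ is outside the cell, or if $k'(\wh\varDelta_j)=0$. The estimated influence function and variance are
\begin{gather*}
\wh\varGamma_i:=\frac1{n-1}\sum_{j\ne i}\gamma_{ji},\qquad
\wh\psi_i:=\wh a_i-\Pn\wh a+\wh\pi_i\wh\varGamma_i,\\
\wh\sigma^2:=\Pn\wh a^2-(\Pn\wh a)^2+\frac{\wh c_\pi}{n(n-1)(n-2)}\sum_{i,j,l\text{ distinct}}\gamma_{ji}\gamma_{li}.
\end{gather*}
These are exactly the estimators of MMY. In their notation, $\wh\zeta_{dx}=(2d-1)\wh\xi_d$, $\wh V=\wh\sigma^2/\wh p^{\,2}$, and $\wh\psi_i=\wh{\mathcal U}_x^{[1]}(W_i)-\sqrt b\,\wh f_{\varDelta X}$.

\begin{thm}\label{thm:se}
Under Assumptions \ref{as:dgp}--\ref{as:bw}, on $\Omega_n$, uniformly over $(v,b)\in\Theta$ and $|b_\zeta/h_\zeta-1|\le\varepsilon_n^\zeta$,
\[
\max_{i\le n}|\wh\psi_i-\psi_{v,b}(U_i)|=O(\beta),\qquad \wh\sigma^2-\sigma_{v,b}^2=O(\beta).
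\]
\end{thm}

\subsection{Jackknife multiplier bootstrap UCB}

Write $\wh\psi_i(v)$ and $\wh\sigma(v)$ for the above quantities at $(b,b_\zeta)=(\wh h,\wh h_\zeta)$. Take independent $\mathrm N(0,1)$ multipliers $\nu_1,\dots,\nu_n$, independent of the sample, and set
\[
M_n:=\sup_{v\in I}\frac{\wh p\,(n\wh h)^{1/2}\,|\wh f(v;\wh h)-f(v)|}{\wh\sigma(v)},\qquad
M_n^*:=\sup_{v\in I}\frac{|n^{-1/2}\sum_i\nu_i\wh\psi_i(v)|}{\wh\sigma(v)}.
\]
Let $\Pr^*$ denote probability given the sample. For $\alpha\in(0,1)$, the critical value is $\wh z:=\inf\{t:\Pr^*[M_n^*\le t]\ge1-\alpha\}$, and the JMB band is
\[
\mathit{CB}(v):=\Big[\wh f(v;\wh h)\pm\frac{\wh z\,\wh\sigma(v)}{\wh p\,(n\wh h)^{1/2}}\Big].
\]
It covers $f$ on $I$ exactly when $M_n\le\wh z$. On samples for which these formulas are undefined, the band may be chosen arbitrarily.

\begin{thm}\label{thm:main}
Under Assumptions \ref{as:dgp}--\ref{as:bw},
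\[
\Pr\big[f(v)\in\mathit{CB}(v)\text{ for all }v\in I\big]
=1-\alpha+O\big(L\beta+\sqrt{Lnh^5}+L\varepsilon_n+\delta_n+\delta_n^\zeta\big).
\]
In particular, if $\varepsilon_n,\delta_n,\delta_n^\zeta$ decay polynomially, the coverage error is $O(n^{-\varrho})$ for some $\varrho>0$.
\end{thm}

\begin{rem}
The last assertion contains Theorem 4 of MMY. The first also implies their explicit bound (Theorem B2). That bound has the same last four terms, and it includes $(L^5/(nh^3))^{1/16}$, which is of larger order than $n^{-1/40}$. In their range of bandwidths, our remaining term $L\beta$ is $o(n^{-1/10})$.
\end{rem}

\begin{rem}
We quote the approximation of \citet{KMT} because it is the standard reference, but its sharpness matters little here. When $\lambda_\zeta<1/2$, as in MMY, the proof of Lemma \ref{lem:couple} needs only the accuracy $\sqrt{rL}=n^{-1/4}L^{3/4}$. This is the order given by the older Skorokhod embedding \citep{Bri}.
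\end{rem}

\appendix
\section{Proofs for Section \ref{sec:asy}}

\subsection{Notation and probabilistic tools}\label{app:tools}

Throughout, $n$ is large. The constants $c,C>0$, and those implied by $\lesssim$ and $O(\cdot)$, are nonrandom and do not depend on $n$, $v$, $b$, $b_\zeta$ or the index of an observation. When $\PP$ is applied to a function that depends on the sample, the sample is held fixed. We use the following three facts.

\begin{itemize}
\item[(T1)] \citep{KMT}. Let $\mathbb F_n$ be the empirical distribution function of $n$ independent uniform variables, and let $\mathbb G_n(t):=\sqrt n(\mathbb F_n(t)-t)$. On an extension of the probability space there is a Brownian motion $\W$ such that, with probability $1-O(n^{-1})$,
\[
\sup_{0\le t\le1}|\mathbb G_n(t)-\W(t)+t\W(1)|\lesssim L/\sqrt n=r\sqrt L.
\]

\item[(T2)] Let $G_\theta$ be a continuous centered Gaussian process indexed by a subset of a fixed ball in $\mathbb R^2$. Suppose that $\E G_\theta^2\le\bar\sigma^2$ with $\bar\sigma\ge1/n$, and that $\E(G_\theta-G_{\theta'})^2\le n^C|\theta-\theta'|$. Then $\sup_\theta|G_\theta|\lesssim\bar\sigma\sqrt L$, both in expectation and with probability at least $1-1/n$. This is Dudley's entropy bound, with covering numbers $O(1+n^{2C}u^{-4})$ at radius $u$, followed by Gaussian concentration \citep[Theorems 2.3.7 and 2.5.8]{GN}.

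\item[(T3)] \citep[Corollary 2.1]{CCK}. Let $G<\infty$ be the supremum of the absolute value of a separable centered Gaussian process with unit variances. Then $\Pr[|G-t|\le u]\le4u(\E G+1)$ for all $t$ and all $u\ge0$.
\end{itemize}

Call the eight values of $S:=(D,Z,\chi)$ strata. For a function $q$ of $U=(\epsilon,S)$, let $\bv q$ be the sum over strata of its sup-norm and its total variation in $\epsilon$. We have $\bv{q_1q_2}\le\bv{q_1}\bv{q_2}$. Call $q$ \emph{$\ell$-local} if it vanishes unless $\chi=1$ and $\epsilon$ lies in an interval of length $O(\ell)$.

Now order the strata and lay them side by side on $(0,1)$. That is, let $T$ be the value at $U$ of the function $(e,j)\mapsto\Pr[S<j]+\Pr[S=j,\epsilon\le e]$. Since $\epsilon$ has no atoms, $T$ is uniform and $U=\mathsf u(T)$ almost surely. Here $\mathsf u$ has a constant stratum and a nondecreasing first coordinate on each of at most eight intervals that partition $(0,1)$.

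Consequently $q\circ\mathsf u$ has sup-norm and variation $O(\bv q)$. If $q$ is $\ell$-local, then $q\circ\mathsf u$ vanishes outside four intervals of length $O(\ell)$, because $F'$ is bounded. For a Brownian motion $\W$, define $\W q:=\int_0^1q\circ\mathsf u\,\mathrm d\W$ pathwise, by integration by parts. The process $q\mapsto\W q$ is linear, centered and Gaussian, with variance $\PP q^2$, and its paths are continuous for $\bv\cdot$.

\begin{lem}\label{lem:couple}
There are an event $\Omega_n$, determined by the sample and of probability $1-O(n^{-1})$, and Brownian motions $\W$ and $\W^*$, the latter independent of the sample, such that each of the following holds simultaneously for all $q$.
\begin{itemize}
\item[(a)] On $\Omega_n$, $|(\Pn-\PP)q|\lesssim r\bv q$. If $q$ is $\ell$-local with $\ell\in\{r,h_\zeta\}$, the bound improves to $r\sqrt\ell\,\bv q$.
\item[(b)] With probability $1-O(n^{-1})$, $|\sqrt n(\Pn-\PP)q-\W(q-\PP q)|\lesssim\sqrt{rL}\,\bv q$.
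\item[(c)] The multipliers can be realized so that on $\Omega_n$, with $\Pr^*$-probability $1-O(n^{-1})$,
$|n^{-1/2}\sum_i\nu_iq(U_i)-\W^*q|\lesssim\sqrt{rL}\,\bv q$.
\end{itemize}
\end{lem}

\begin{proof}
A function of bounded variation on an interval is a difference of two nonnegative monotone functions, and each of these is the integral of the indicators of its upper level sets. So $q\circ\mathsf u$ is a signed mixture, of total mass $O(\bv q)$, of indicators of intervals. If $q$ is $\ell$-local, the intervals can be taken of length $O(\ell)$. By linearity it suffices to treat such indicators.

By (T2), with probability $1-O(n^{-1})$,
\begin{equation}\label{eq:mod}
\sup_{|t-t'|\le\ell}|\W(t)-\W(t')|\lesssim\sqrt{\ell L}\qquad\text{for }\ell\in\{r,h_\zeta,1\}.
\end{equation}
All three scales exceed $r^2$, so by (T1) the same bounds hold for $\mathbb G_n$ with probability $1-O(n^{-1})$. Let $\Omega_n$ be the event that they do and that the $\epsilon_i$ are distinct. This gives (a), and (T1) gives (b).

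For (c), take an independent Brownian motion $\W^*$, let $R_i$ be the rank of $T_i$, and put
\[
\nu_i:=\sqrt n\,\{\W^*(R_i/n)-\W^*((R_i-1)/n)\}.
\]
Given the sample, these are independent standard normal variables, and
$n^{-1/2}\sum_i\nu_i\ind(T_i\le t)=\W^*(\mathbb F_n(t))$.
On $\Omega_n$ we have $\sup_t|\mathbb F_n(t)-t|\lesssim r$. Now apply \eqref{eq:mod} to $\W^*$ with $\ell=r$.
\end{proof}

\subsection{Proofs}

From here to the end of the proof of Theorem \ref{thm:se} we work on $\Omega_n$, and the argument is deterministic. By Lemma \ref{lem:couple}(a), $\wh p-p$, $\wh c_\pi-c_\pi$ and $\bv{\wh\pi-\pi}$ are $O(r)$, and
\begin{equation}\label{eq:count}
\sup_e\Pn[\chi\ind(|\epsilon-e|\le\ell)]\lesssim\ell\qquad\text{for all }\ell\ge r.
\end{equation}
The first stage is driven by the process
\[
B(e):=\Pn\big[\pi\{\ind(\epsilon\le e)-F(e)\}\big].
\]
For $e<e'$, its increment is $\Pn[\pi\ind(e<\epsilon\le e')]-\{F(e')-F(e)\}\Pn\pi$. So \eqref{eq:id} and Lemma \ref{lem:couple}(a) give
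\begin{equation}\label{eq:B}
\sup|B|\lesssim r,\qquad |B(e)-B(e')|\lesssim r^{3/2}\quad\text{if }|e-e'|\le r.
\end{equation}

\begin{lem}\label{lem:first}
For every $i$ in the cell, with $d=1-D_i$, we have $|\wh\phi_d(Y_i)-g_d(\epsilon_i)|\lesssim r$ and $|\wh\varDelta_i-\varDelta_i|\lesssim r$. If also $\epsilon_i\in\mathcal E$, then
\[
\wh\varDelta_i-\varDelta_i=w(U_i)B(\epsilon_i)+O(r^{3/2}).
\]
\end{lem}

\begin{proof}
Put $e:=\epsilon_i$ and $t_0:=g_d(e)$. Let $\wh t$ be either $\wh\phi_d(Y_i)$ or $\wh\phi_d^{(-i)}(Y_i)$. The criterion \eqref{eq:Q} at $y=Y_i=g_{d'}(e)$ is continuous and piecewise linear in $t$. Since $\Pn\wh\pi=0$, half of its right derivative at $t=g_d(u)$ equals
\[
\varLambda(t):=(-1)^d\,\Pn\big[\wh\pi\ind(D=d)\{\ind(\epsilon\le u)-\ind(\epsilon\le e)\}\big]
+(-1)^d\,\Pn\big[\wh\pi\{\ind(\epsilon\le e)-F(e)\}\big].
\]
Taking the left derivative, or deleting one observation, changes this by $O(1/n)$.

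The second average is $B(e)+O(r^2)$, because $(\wh\pi-\pi)\{\ind(\epsilon\le e)-F(e)\}$ has $\PP$-mean zero and norm $O(r)$. By \eqref{eq:id} and Lemma \ref{lem:couple}(a), the first term of $\varLambda(t)$ is $H_d(t)-H_d(t_0)+O(r)$. As $\xi_d\ge c$, the criterion strictly decreases to the left of $t_0-Cr$ and strictly increases to the right of $t_0+Cr$. Thus $|\wh t-t_0|\le Cr$, although the criterion need not be convex. This proves the first two claims.

Now let $e\in\mathcal E$. Then $\wh t$ is an interior minimizer, so its one-sided derivatives bracket zero and $\varLambda(\wh t)=O(1/n)$. Also $\wh t=g_d(u)$ with $|u-e|\lesssim r$, so the first integrand is $r$-local. In that term, replacing $\wh\pi$ by $\pi$ costs $O(r^2)$ by \eqref{eq:count}, and replacing $\Pn$ by $\PP$ costs $O(r^{3/2})$. Therefore
\[
H_d(\wh t)-H_d(t_0)+(-1)^dB(e)=O(r^{3/2}).
\]
Finally, $H_d(\wh t)-H_d(t_0)=\xi_d(t_0)(\wh t-t_0)+O(r^2)$, and $\wh\varDelta_i-\varDelta_i=(-1)^{d+1}(\wh t-t_0)$ for the leave-one-out minimizer.
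\end{proof}

Given $v\in I$, call an observation \emph{active} if it is in the cell and $|\varDelta_i-v|\le3h$. Its disturbance then lies in $\tau^{-1}([v-3h,v+3h])$, a subset of $\mathcal E$ made of $O(1)$ intervals of length $O(h)$. By \eqref{eq:count}, there are $O(nh)$ active observations. Since $b\le2h$ and $r=o(h)$, Lemma \ref{lem:first} shows that $k$ and $k'$ vanish at both $\varDelta_i$ and $\wh\varDelta_i$ for every other $i$ in the cell. The definitions also give
\begin{equation}\label{eq:size}
\sup|k^{(j)}|\lesssim h^{-1/2-j}\quad(j=0,1,2),\qquad \bv\mu\lesssim h^{-3/2},\qquad \PP|\mu|\lesssim h^{-1/2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lin}]
The variation of $B$ is too large for our purpose, so we pass to the step function $\bar B(e):=B(r\lfloor e/r\rfloor)$. By \eqref{eq:B}, $\sup|\bar B-B|\lesssim r^{3/2}$, and the variation of $\bar B$ over an interval of length $O(h)$ is $O(h\sqrt r)$. Hence
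\begin{equation}\label{eq:key}
\bv{\mu\bar B}\lesssim h^{-3/2}(r+h\sqrt r)\lesssim\beta.
\end{equation}
Expand $k$ to second order at each active observation and use Lemma \ref{lem:first}:
\[
\Pn\wh a-\Pn a=\Pn[\mu\bar B]+h\cdot O\big(h^{-3/2}r^{3/2}+h^{-5/2}r^2\big)=\Pn[\mu\bar B]+O(r\beta).
\]
Lemma \ref{lem:couple}(a) applies to $\mu\bar B$ even though this function depends on the sample. With \eqref{eq:key} and \eqref{eq:size}, it gives
\[
\Pn[\mu\bar B]=\PP[\mu\bar B]+O(r\beta)=\PP[\mu B]+O(r\beta).
\]
Exchanging the sum and the integral shows that $\PP[\mu B]=\Pn[\pi\varGamma]$. Lastly, since $f$ is $C^2$ on $J$,
\[
\PP a=p\sqrt b\int K(u)f(v+bu)\,\mathrm du=\wh p\sqrt b\,f(v)+O(h^{5/2}+r\sqrt h).
\]
Together these give $\Pn\wh a-\wh p\sqrt b\,f(v)=\Pn\psi+O(r\beta+h^{5/2})$. Multiply by $\sqrt n$.
\end{proof}

\section{Proofs for Section \ref{sec:inf}}

We need bounds on the influence function, but not the limit of its variance.

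\begin{lem}\label{lem:psi}
For $\theta,\theta'\in\Theta$:
\begin{itemize}
\item[(a)] $\bv a+\bv{\chi\varGamma}+\bv{\psi_\theta}\lesssim h^{-1/2}$, and $\theta\mapsto\psi_\theta$ is continuous for $\bv\cdot$;
\item[(b)] $\sigma_\theta^2=\PP a^2-(\PP a)^2+c_\pi\PP[\chi\varGamma^2]$, each term is $O(1)$, and $\sigma_\theta\ge c$;
\item[(c)] $\{\PP(\psi_\theta-\psi_{\theta'})^2\}^{1/2}\lesssim|\theta-\theta'|/h$.
\end{itemize}
\end{lem}

\begin{proof}
The functions $a,\mu,\varGamma,\psi$ in \eqref{eq:psi} are linear in $k$, and they make sense for every $C^1$ function $k$ supported in the interior of $J$. Write $\Vert\cdot\Vert_1$ and $\Vert\cdot\Vert_2$ for Lebesgue norms. We have $\bv a\lesssim\Vert k'\Vert_1$ because $\tau$ is piecewise monotone, and $\bv{\chi\varGamma}\lesssim\PP|\mu|\lesssim\Vert k'\Vert_1$. Applying this to $k_\theta$ and to $k_\theta-k_{\theta'}$ gives (a).

Next, let $\rho(u):=pF'(u)\,\E[w(U)\mid\epsilon=u,X=x]$. It is the sum over $d$ of $\partial_u\Pr[\epsilon\le u,D=d',X=x]/\xi_d(g_d(u))$, so it is $C^1$ on $\mathcal E$. We can write
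\[
\varGamma(e)=\int_{\mathcal E}(k\circ\tau)'(u)\cdot\frac{\rho(u)}{\tau'(u)}\{\ind(e\le u)-F(u)\}\,\mathrm du.
\]
The second factor has a bounded derivative, apart from one bounded jump at $u=e$, and $k\circ\tau$ vanishes on the boundary of $\mathcal E$. Integration by parts gives $|\varGamma(e)|\lesssim|k(\tau(e))|+\Vert k\Vert_1$. Since $f$ is bounded on the compact set $J$,
\[
\PP a^2+\PP[\chi\varGamma^2]+\PP\psi^2\lesssim\Vert k\Vert_2^2.
\]
Now $\Vert k_\theta\Vert_2=\Vert K\Vert_2$, and both partial derivatives of $\theta\mapsto k_\theta$ have $\Vert\cdot\Vert_2$-norm $O(1/h)$. This proves (c) and the upper bounds in (b). The formula for $\sigma_\theta^2$ follows from \eqref{eq:id}. It implies
$\sigma_\theta^2\ge p\int K(u)^2f(v+bu)\,\mathrm du-O(h)\ge c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:se}]
Let $j$ be active, let $d=1-D_j$, and let $i$ be in the cell. We compare each factor of $\gamma_{ji}$ with its target.

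For $y$ within $O(r)$ of $g_d(\mathcal E)$, the integrand of $\wh\xi_d(y)$ is $h_\zeta$-local, with norm $O(1/h_\zeta)$ and absolute mean $O(1)$. By Lemma \ref{lem:couple}(a) and \eqref{eq:id},
\[
\wh\xi_d(y)=\int K_\zeta(u)\,\xi_d(y+b_\zeta u)\,\mathrm du+O\big(r/\sqrt{h_\zeta}\big)=\xi_d(y)+O(\kappa).
\]
Lemma \ref{lem:first} then gives
\[
1/\wh\xi_d(\wh\phi_d(Y_j))=w(U_j)+O(\kappa),\qquad k'(\wh\varDelta_j)=k'(\varDelta_j)+O(rh^{-5/2}).
\]
It also gives $A_{ji}=\ind(\epsilon_i\le\epsilon_j)$ unless $|\epsilon_i-\epsilon_j|\le Cr$. Hence $\bar A_j=F(\epsilon_j)+O(r)$, by \eqref{eq:count} and Lemma \ref{lem:couple}(a). Multiplying the factors,
\[
\big|\gamma_{ji}-\mu(U_j)\{\ind(\epsilon_i\le\epsilon_j)-F(\epsilon_j)\}\big|
\lesssim h^{-3/2}\big\{r/h+\kappa+\ind(|\epsilon_i-\epsilon_j|\le Cr)\big\}.
\]
The left side is zero for inactive $j$. There are $O(nh)$ active indices, and the last indicator is nonzero for $O(nr)$ of them. So the average of the left side over $j$ is $O(rh^{-3/2}+\kappa h^{-1/2})=O(\beta)$. Omitting $j=i$ from an average costs $O(n^{-1}h^{-3/2})$. Thus, with $e=\epsilon_i$,
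\[
\wh\varGamma_i=\Pn\big[\mu\{\ind(e\le\epsilon)-F(\epsilon)\}\big]+O(\beta)=\varGamma(\epsilon_i)+O(\beta),
\]
where the second step uses Lemma \ref{lem:couple}(a) and \eqref{eq:size}. Moreover, $\wh a_i-a(U_i)=O(rh^{-3/2})$, while $\Pn a-\PP a$ and $(\wh\pi-\pi)\varGamma$ are $O(rh^{-1/2})$. The first claim follows, also for $i$ outside the cell, where $\pi_i=\wh\pi_i=0$.

For the variance, use
\[
\sum_{j,l:\ i,j,l\text{ distinct}}\gamma_{ji}\gamma_{li}=(n-1)^2\,\wh\varGamma_i^2-\sum_{j\ne i}\gamma_{ji}^2.
\]
The last sum is $O(nh^{-2})$ and $\wh\varGamma_i^2=O(1/h)$, so
\[
\wh\sigma^2=\Pn\wh a^2-(\Pn\wh a)^2+\wh c_\pi\Pn\wh\varGamma^2+O(n^{-1}h^{-2}).
\]
By Lemmas \ref{lem:couple}(a) and \ref{lem:psi}, the averages $\Pn a$, $\Pn a^2$ and $\Pn[\chi\varGamma^2]$ are within $O(r/h)$ of their means, which are bounded. We have shown that $\wh a_i$ and $\wh\varGamma_i$ are within $O(\beta)$ of $a(U_i)$ and $\chi_i\varGamma(\epsilon_i)$. By the Cauchy--Schwarz inequality, substituting them changes these three averages by $O(\beta)$. Comparing with Lemma \ref{lem:psi}(b) gives the second claim.
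\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\Omega_n'$ be the part of $\Omega_n$ on which $|\wh h/h-1|\le\varepsilon_n$ and $|\wh h_\zeta/h_\zeta-1|\le\varepsilon_n^\zeta$. It is determined by the sample, and its complement has probability $O(n^{-1}+\delta_n+\delta_n^\zeta)$. The critical value depends only on the conditional law of the multipliers, so we may realize them as in Lemma \ref{lem:couple}(c). Define
\[
G:=\sup_{v\in I}\frac{|\W\psi_{v,h}|}{\sigma_{v,h}},\qquad
G^*:=\sup_{v\in I}\frac{|\W^*\psi_{v,h}|}{\sigma_{v,h}},\qquad
\vartheta:=(\beta+\varepsilon_n)\sqrt L+\sqrt{nh^5}.
\]
By Lemma \ref{lem:psi} and (T2), $\E G\lesssim\sqrt L$ and, with probability $1-O(n^{-1})$,
\begin{equation}\label{eq:gauss}
\sup_{v\in I}|\W\psi_{v,h}|\lesssim\sqrt L,\qquad
\sup_{(v,b)\in\Theta}|\W(\psi_{v,b}-\psi_{v,h})|\lesssim(\varepsilon_n+n^{-1})\sqrt L.
\end{equation}
The same holds for $\W^*$.

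We now compare $M_n$ with $G$, and $M_n^*$ with $G^*$, on $\Omega_n'$. All bounds are uniform in $v\in I$. For the common denominator, Theorem \ref{thm:se} and Lemma \ref{lem:psi}(b,c) give
\[
\wh\sigma(v)=\sigma_{v,h}+O(\beta+\varepsilon_n),\qquad \sigma_{v,h}\ge c.
\]
For the numerators, note that $\sqrt{rL}\,\bv{\psi_{v,b}}\lesssim\sqrt{rL/h}\le\vartheta$. Theorem \ref{thm:lin}, Lemma \ref{lem:couple}(b) and \eqref{eq:gauss} therefore give, outside an event of probability $O(n^{-1})$,
\[
\wh p\,(n\wh h)^{1/2}\{\wh f(v;\wh h)-f(v)\}=\W\psi_{v,h}+O(\vartheta).
\]

Given the sample, $v\mapsto n^{-1/2}\sum_i\nu_i\{\wh\psi_i(v)-\psi_{v,\wh h}(U_i)\}$ is a centered Gaussian process. Its standard deviation is $O(\beta)$ by Theorem \ref{thm:se}. The terms in braces are Lipschitz in $v$ with constant $O(h^{-5/2})$, by \eqref{eq:size} and because the ratio in $\gamma_{ji}$ is bounded whenever $j$ is active for some $v\in I$. By (T2), the supremum of its absolute value is $O(\beta\sqrt L)$ with $\Pr^*$-probability $1-O(n^{-1})$. Lemma \ref{lem:couple}(c) and \eqref{eq:gauss} now give, with $\Pr^*$-probability $1-O(n^{-1})$,
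\[
n^{-1/2}\sum_i\nu_i\wh\psi_i(v)=\W^*\psi_{v,h}+O(\vartheta).
\]
Dividing by $\wh\sigma(v)$ and using the first bound in \eqref{eq:gauss}, we obtain
\begin{equation}\label{eq:close}
\Pr\big[\Omega_n'\cap\{|M_n-G|>C\vartheta\}\big]\lesssim n^{-1},\qquad
{\Pr}^*\big[|M_n^*-G^*|>C\vartheta\big]\lesssim n^{-1}\ \text{ on }\Omega_n'.
\end{equation}

Let $\varPsi$ be the distribution function of $G$, which is also that of $G^*$ given the sample. By (T3), $\varPsi$ is Lipschitz with constant $O(\sqrt L)$. Put $\omega:=C'\vartheta\sqrt L$ with $C'$ a large constant. On $\Omega_n'$, the second part of \eqref{eq:close} gives $\sup_t|\Pr^*[M_n^*\le t]-\varPsi(t)|\le\omega$. Evaluating at $t=\wh z$ and letting $t\uparrow\wh z$ yields $|\varPsi(\wh z)-(1-\alpha)|\le\omega$. The first part of \eqref{eq:close} gives $|\varPsi(M_n)-\varPsi(G)|\le\omega$ on $\Omega_n'$, except with probability $O(n^{-1})$. Hence, outside an event of probability $O(n^{-1}+\delta_n+\delta_n^\zeta)$,
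\[
\varPsi(G)<1-\alpha-2\omega\ \Longrightarrow\ M_n\le\wh z\ \Longrightarrow\ \varPsi(G)\le1-\alpha+2\omega.
\]
Since $\varPsi(G)$ is uniform on $(0,1)$ and $n^{-1}\lesssim\omega$, we conclude that
$\Pr[M_n\le\wh z]=1-\alpha+O(\omega+\delta_n+\delta_n^\zeta)$, which is the stated bound.
\end{proof}

\end{document}
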